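# How many updates does online learning with kernels need under smooth losses?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random updating algorithm of He and Kwok changes its hypothesis $S$ times on average in $T$ rounds and has expected regret $O(T/\sqrt S)$. We determine, for each bounded kernel, how far this trade-off can be improved. We consider the class of smooth Lipschitz convex losses of the prediction, an oblivious adversary, and learners that may leave the ball of competitors. Up to absolute constants, the minimax regret is
$$\sqrt T+\frac TS\max_{0\le d\le S}w_d^2\log^2(d+2),$$
where $w_d$ is the $d$th Kolmogorov width of the feature vectors. Hence $O(\sqrt T)$ updates suffice for $O(\sqrt T)$ regret if and only if $w_d=O(1/\log d)$. The result places no restriction on computation or memory.

*Keywords:* Online learning; Kernel methods; Sparse updates; Lower bounds

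## 1. Introduction

An online learner chooses a function $f_t$ in each round $t$ and then incurs a convex loss $\ell_t(f_t)$. It is judged by its regret $R_T(f)=\sum_{t=1}^T(\ell_t(f_t)-\ell_t(f))$ against competitors $f$ in a set $\mathcal F$. When $\mathcal F$ is a ball in a reproducing kernel Hilbert space (RKHS), gradient descent attains the optimal regret $O(\sqrt T)$ (Zinkevich, 2003). However, it may produce a new hypothesis in every round. This is costly when each hypothesis has to be checked or distributed before use.

He and Kwok (2014) proposed Online Learning with Random Updating (OLRU), which takes a rescaled gradient step in a random subset of the rounds. With $O(T^{1-\gamma})$ steps on average, its expected regret is $O(T^{(1+\gamma)/2})$. Although OLRU was designed to limit the support set, its authors also recommend it for applications in which updates should be rare. In that role it gives regret $O(T/\sqrt S)$ for $S$ updates, whatever the kernel.

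Better trade-offs are known in a finite dimension $p$. The best upper bound we know is $\widetilde O(\sqrt T+\sqrt p\,T/S)$ (Agarwal, Kale, Singh, & Thakurta, 2023a, 2023b), and the known lower bound is $\Omega(\sqrt T+T/S)$ (Sherman & Koren, 2021). The former does not improve on OLRU once $p\ge S$, which is the usual situation with kernels.

In this paper, we find the optimal trade-off for every bounded kernel. The losses are smooth Lipschitz convex functions of the prediction, fixed before learning starts, and the learner may use hypotheses outside $\mathcal F$. The answer depends on a single quantity $\Lambda_S$, which is determined by the kernel and lies between $1$ and $\log^2(S+2)$.

- A randomized learner with at most $S$ updates has expected regret $O(\sqrt T+T\Lambda_S/S)$. Up to a squared logarithm, it reaches the regret of OLRU with the square root of OLRU's number of updates.
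- For each kernel, every learner with $S$ expected updates can be forced to have regret $\Omega(\sqrt T+T\Lambda_S/S)$. For the linear kernel, the exact price of dimension $p\le S$ is therefore of order $\log^2(p+1)$.

Section 2 gives the setting and the main theorem. Sections 3 and 4 prove the upper and lower bounds. Section 5 works out examples, Section 6 reviews related work, and Section 7 concludes.

## 2. Online learning with a budget on updates

Logarithms are to base 2. The letters $C$ and $c$ denote positive absolute constants, whose values may change from line to line.

Let $\mathcal H$ be an RKHS with feature map $\phi$, normalized so that $\sup_x\|\phi(x)\|=1$, and let $\mathcal F$ be its unit ball. A loss is *admissible* if $\ell_t(f)=\psi_t(f(x_t))$, where
$$\psi_t:\mathbb R\to\mathbb R\text{ is convex},\qquad \psi_t'\text{ is 1-Lipschitz},\qquad |\psi_t'|\le1\text{ on }[-1,1].\tag{1}$$
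After scaling, this includes the logistic loss, the Huber loss, and the square loss with bounded labels. Other positive values of the radius and of the two constants in (1) change our bounds by factors depending only on those values.

The learner knows the kernel, $T$ and $S$. In round $t$ it chooses $f_t\in\mathcal H$, possibly at random, and may then inspect $(x_t,\psi_t)$. An *update* is a round with $f_{t+1}\ne f_t$. The adversary is oblivious, meaning that the loss sequence is fixed in advance.

The $d$th Kolmogorov width of the feature vectors is
$$w_d=\inf_{\dim V\le d}\ \sup_x\ \operatorname{dist}(\phi(x),V),$$
where $V$ ranges over linear subspaces of $\mathcal H$. Thus $1=w_0\ge w_1\ge\cdots$. Define
$$\Lambda_S=\max_{0\le d\le S}w_d^2\log^2(d+2).\tag{2}$$

**Theorem 1.** *The following hold for every normalized kernel and all integers $T,S\ge1$.*

(i) *There is a learner that never makes more than $S$ updates and satisfies*
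$$\mathbf E[R_T(f)]\le C\left(\sqrt T+\frac{T\Lambda_S}S\right)$$
*for every admissible sequence and every $f\in\mathcal F$. Its hypotheses need not lie in $\mathcal F$, but its predictions are bounded by $C$. It inspects at most $C(S/\Lambda_S)^2$ examples.*

(ii) *Suppose that a learner makes at most $S$ updates in expectation on every admissible sequence. Then, for some admissible sequence and some $f\in\mathcal F$,*
$$\mathbf E[R_T(f)]\ge c\left(\sqrt T+\frac{T\Lambda_S}S\right).$$

In the proofs we write $\Lambda=\Lambda_S$.

## 3. A randomized strategy with few updates

The learner divides time into blocks and holds one function, the *anchor*, in each block. The price of holding it is a quadratic form in the sum of the block's gradients. The learner earns this price back, in expectation, by leaving the anchor at most once per block.

Fix a stepsize $\eta\in[1/S,\eta_{\max}]$. Let $D=\lfloor\eta^{-1/6}\rfloor\le S$, and let $K_*$ be the power of two with $\log(1/\eta)\le K_*<2\log(1/\eta)$. The absolute constant $\eta_{\max}\le1/8$ is chosen so that $16K_*\eta^{1/6}\le1$ for all $\eta\le\eta_{\max}$. We may assume that $\mathcal H$ is infinite-dimensional, since extra coordinates orthogonal to all features do not affect predictions.

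For each $i\ge0$ with $2^i\le D$, (2) gives a subspace of dimension at most $2^i$ whose squared distance to every feature vector is at most $2\Lambda/\log^2(2^i+2)$. Orthonormalize bases of these subspaces in order, extend the list if necessary, and keep the first $D$ vectors $e_1,\dots,e_D$. Let $P_r$ project onto the span of the first $r$. The $i$th subspace is absorbed within $2^{i+1}-1$ vectors, so
$$\sup_x\|\phi(x)-P_r\phi(x)\|^2\le\frac{C\Lambda}{\log^2(r+2)},\qquad 0\le r\le D.\tag{3}$$
On $\mathcal E=\operatorname{span}(e_1,\dots,e_D)$, define $|v|_*=2(\sum_i i^4v_i^2)^{1/2}$. Then $\sum_i i|v_i|\le|v|_*$ by Cauchy–Schwarz, and $|P_r\theta|_*\le2r^2\|\theta\|$.

### 3.1. The anchor

Let $z\in\mathcal E$ have independent coordinates, the $i$th with density $\frac i2e^{-i|z_i|}$. Then $\mathbf Ez=0$ and $\mathbf E\|z\|^2\le4$. At the start of a block, put
$$F(f)=\tfrac12\|f\|^2+\eta\sum_{s\text{ before the block}}\ell_s(f),\qquad F^*(\theta)=\max_{f\in\mathcal F}\{\langle\theta,f\rangle-F(f)\},$$
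and $\Phi(\theta)=\mathbf E_zF^*(\theta+z)$. Since $F$ is 1-strongly convex, $F^*$ and $\Phi$ are convex with 1-Lipschitz gradients. Let $f_z=\nabla F^*(z)\in\mathcal F$. The anchor is
$$\bar f=\mathbf E_zf_z=\nabla\Phi(0).$$
The variable $z$ is only averaged over, so $\bar f$ is deterministic.

For a round $t$ in the block, let $g_t=\nabla\ell_t(\bar f)$, which has norm at most 1. Define
$$b_t(s)=\psi_t(\bar f(x_t)+s)-\psi_t(\bar f(x_t))-s\,\psi_t'(\bar f(x_t)),\qquad \gamma_t=\mathbf E_z\,b_t\big(f_z(x_t)-\bar f(x_t)\big).$$
By (1), $b_t$ is convex, $0\le b_t(s)\le s^2/2$, and $(b_t')^2\le2b_t$.

**Lemma 1.** *There is a self-adjoint operator $0\preceq Q\preceq3I$, determined by $F$, with the following properties.*

(i) *If $|P_D\theta|_*\le\frac12$, then $\Delta(\theta):=\Phi(\theta)-\Phi(0)-\langle\bar f,\theta\rangle\le9\langle\theta,Q\theta\rangle$.*

(ii) *Let $\sigma(x)=\max\{\langle Qv,\phi(x)\rangle:v\in\mathcal E,\ |v|_*\le1\}$. Then $\sigma(x)\le\frac12$, and $b_t(s)\le2\gamma_t$ whenever $|s|\le\sigma(x_t)$.*

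**Proof.** Let $\nu$ be the density of $z$. For $v\in\mathcal E$ we have $\nabla\Phi(v)=\int\nabla F^*(u)\nu(u-v)\,du$. The derivative of $\nabla\Phi$ at 0 in direction $v$ is therefore
$$Av=\mathbf E_z[\zeta_vf_z],\qquad \zeta_v=\sum_i i\,v_i\operatorname{sign}(z_i).$$
Cocoercivity of $\nabla\Phi$ gives $\|Av\|^2\le\langle v,Av\rangle\le\|v\|^2$.

The restriction of $F^*$ to $\mathcal E$ has a Lipschitz gradient, and so has a bounded positive semidefinite Hessian almost everywhere. Integrating this Hessian against $\nu(\cdot-v)$ gives the Hessian of $\Phi|_{\mathcal E}$ at $v$. In particular, $\langle v,Av'\rangle$ is symmetric. Since $\nu(u-v)\le e^{|v|_*}\nu(u)$, Taylor's formula gives
$$\Delta(v)\le\tfrac12e^{|v|_*}\langle v,Av\rangle,\qquad v\in\mathcal E.\tag{4}$$

For $\theta=v+y$ with $v\in\mathcal E$ and $y\perp\mathcal E$, define $Q$ by
$$\langle\theta,Q\theta\rangle=\langle v,Av\rangle+2\langle Av,y\rangle+2\|y\|^2.$$
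Then $Q=A$ on $\mathcal E$, and the bound on $\|Av\|$ implies
$$\tfrac13\langle v,Av\rangle+\tfrac12\|y\|^2\le\langle\theta,Q\theta\rangle\le3\|\theta\|^2.$$
If $|v|_*\le\frac12$, convexity and (4) give
$$\Delta(\theta)\le\tfrac12\Delta(2v)+\tfrac12\Delta(2y)\le e\langle v,Av\rangle+\|y\|^2.$$
This proves (i).

For (ii), let $|v|_*\le1$. Then $\|Av\|\le\|v\|\le\frac12$, which bounds $\sigma$. The weight $1+\zeta_v$ lies in $[0,2]$ and has mean 1, and $Av=\mathbf E_z[(1+\zeta_v)(f_z-\bar f)]$. Jensen's inequality gives $b_t((Av)(x_t))\le2\gamma_t$. As $v$ varies, $(Av)(x_t)$ covers $[-\sigma(x_t),\sigma(x_t)]$. □

Number the rounds of the block $1,\dots,n$, and let $G=\sum_{t\le n}g_t$. Let $F_+$ and $\Phi_+$ be the functions obtained after the losses of the block are included.

**Proposition 1.** *If $\eta n\le\frac14$ and $\|G\|\le2K_*/\sqrt\eta$, then*
$$\sum_{t=1}^n\Big(\ell_t(\bar f)+\frac{\gamma_t}2\Big)\le\frac{\Phi(0)-\Phi_+(0)}\eta+18\eta\langle G,QG\rangle.\tag{5}$$

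**Proof.** Put $W(f)=\sum_tb_t(f(x_t)-\bar f(x_t))$, so that
$$\sum_t\ell_t(f)=\sum_t\ell_t(\bar f)+\langle G,f-\bar f\rangle+W(f).$$
Splitting the maximum into two halves gives
$$F_+^*(z)\le\tfrac12F^*(z-2\eta G)+\tfrac12(F+2\eta W)^*(z)+\eta\langle G,\bar f\rangle-\eta\sum_t\ell_t(\bar f).$$
We have $\|\nabla W\|^2\le n\sum_t(b_t')^2\le2nW$. Using strong convexity of $F$ and linearizing $W$ at $f_z$,
$$(F+2\eta W)^*(z)\le F^*(z)-2\eta W(f_z)+2\eta^2\|\nabla W(f_z)\|^2\le F^*(z)-\eta W(f_z).$$
Averaging over $z$ yields
$$\Phi_+(0)\le\Phi(0)+\tfrac12\Delta(-2\eta G)-\eta\sum_t\big(\ell_t(\bar f)+\gamma_t/2\big).$$
Finally, $|P_D(2\eta G)|_*\le8K_*\eta^{1/6}\le\frac12$, so Lemma 1(i) applies. □

The terms $\gamma_t/2$ in (5) are a reserve. By Lemma 1(ii), it pays for the curvature met by occasional moves that change the prediction by at most $\sigma(x_t)$.

### 3.2. Splitting the quadratic form

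We next split $Q$ into parts, indexed by $\mathcal K=\{1,2,4,\dots,K_*\}$. This is where the widths enter.

**Lemma 2.** *There are operators $Q_K\succeq0$ with $\sum_{K\in\mathcal K}Q_K=Q+K_*^{-2}I$ such that the seminorms $\|\theta\|_K^2=\langle\theta,Q_K\theta\rangle$ satisfy, for every $x$,*
$$\|\phi(x)\|_K^2\le\frac{C\Lambda}{K^2}\quad(K\le K_*),\qquad\qquad \|\phi(x)\|_K^2\le2^K\sigma(x)^2\quad(K<K_*).\tag{6}$$

**Proof.** Define $N_a$ by
$$\langle\theta,N_a\theta\rangle=\min_{v\in\mathcal E}\big\{\langle\theta-v,Q(\theta-v)\rangle+2^{-a}|v|_*^2\big\}.$$
This is a nonnegative quadratic form in $\theta$. It is nonincreasing in $a$, and $N_a\preceq Q$. Set
$$Q_1=Q-N_1,\qquad Q_K=N_{K/2}-N_K\quad(1<K<K_*),\qquad Q_{K_*}=N_{K_*/2}+K_*^{-2}I.$$

For $K=1$, the first bound follows from $Q\preceq3I$. For $K\ge2$, take $v=P_r\phi(x)$ with $r=\min\{D,\lfloor2^{K/16}\rfloor\}$. Since $K<2\log(1/\eta)$, we have $\log(r+2)\ge K/16$. By (3),
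$$\langle\phi(x),N_{K/2}\phi(x)\rangle\le C\Lambda/K^2+4r^42^{-K/2}\le C\Lambda/K^2.$$
The extra term in $Q_{K_*}$ contributes at most $K_*^{-2}$.

For $K<K_*$ we have $Q_K\preceq Q-N_K$. Hence
$$\|\phi(x)\|_K^2\le\max_{v\in\mathcal E}\big\{2\langle Qv,\phi(x)\rangle-2^{-K}|v|_*^2\big\}=2^K\sigma(x)^2.\qquad\square$$

### 3.3. Online Learning with Random Excursions (OLRE)

Define the weights
$$a_{K,k}=18+\frac K{K+k+1}\quad(k\ge-1),\qquad \pi_{K,k}=a_{K,k-1}-a_{K,k}=\frac K{(K+k)(K+k+1)}\quad(k\ge0).$$
After round $t$ of a block, let $2^k$ be the largest power of two dividing $t$. Let $I$ consist of the last $2^k$ rounds and $I'$ of the next $2^k$. These are sibling dyadic intervals. Write $G_I=\sum_{s\in I}g_s$.

For each $K\in\mathcal K$, the learner forms an *offer* $(h,q,I')$ of level $k$, where
$$h=-2\eta\,a_{K,k}Q_KG_I,\qquad q=\eta\Lambda\Big(\pi_{K,k}\|G_I\|_K^2+\frac{2^{k/2}}K\Big).\tag{7}$$
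The offer is to be accepted with probability $q$, in which case the learner plays $\bar f+h/q$ on $I'$. As in OLRU, dividing by the probability makes the expected displacement equal to $h$.

---

**Algorithm 1** Online learning with random excursions (OLRE): one block.

1. Compute $\bar f$ and the operators $Q_K$. Draw $\xi$ uniformly from $(0,1]$.
2. **For** $t=1,2,\dots$:
   - If an accepted offer $(h,q,I')$ of this block has $t\in I'$, play $\bar f+h/q$. Otherwise play $\bar f$.
   - Compute $g_t$ and the offers (7). Assign to each offer the next unused subinterval of $(0,\infty)$ of length $q$.
   - If the total assigned length exceeds $\frac18$, or if $\eta\|g_1+\dots+g_t\|^2>K_*^2$, declare the block *complete* and start a new one.
   - Otherwise, accept the new offer whose subinterval contains $\xi$, if there is one.

---

At most one offer is accepted per block, so a block causes at most three updates. All gradients are taken at the anchor. Hence the anchors, offers and block boundaries do not depend on the variables $\xi$.

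**Proposition 2.** *Suppose that OLRE completes $J$ blocks on an admissible sequence of length $T$. Its predictions are bounded by $C$, and there is an absolute constant $C_1$ such that, for every $f\in\mathcal F$,*
$$\mathbf E[R_T(f)]\le C_1\Big(\frac1\eta+\eta T\Big)-\frac J{8\Lambda}.\tag{8}$$

**Proof.** Consider a block of $n$ rounds, complete or not. Every round adds at least $\eta$ to the assigned length, so $\eta n\le\frac18+\eta\le\frac14$. Also $\|G\|\le K_*/\sqrt\eta+1$. Thus Proposition 1 applies, and every offer has level $k\le K_*$.

An offer with $t\in I'$ for some $t\le n$ is formed before the last round of the block, so it is accepted with probability exactly $q$. Therefore
$$\mathbf E\ell_t(f_t)=\ell_t(\bar f)+\sum_{\text{offers with }t\in I'}\Big[\langle g_t,h\rangle+q\,b_t\big(h(x_t)/q\big)\Big].\tag{9}$$

*The linear terms.* Fix $K$ and set $g_t=0$ for $t>n$. Let $V_k$ be the sum of $\|G_I\|_K^2$ over all dyadic intervals $I$ of length $2^k$. Then $V_{k+1}-V_k$ is the sum of $2\langle G_I,Q_KG_{I'}\rangle$ over sibling pairs of that length, and $V_k=\|G\|_K^2$ for large $k$. Summing by parts, the linear terms with index $K$ total
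$$-\eta\sum_{k\ge0}a_{K,k}(V_{k+1}-V_k)=19\eta V_0-18\eta\|G\|_K^2-\eta\sum_{k\ge0}\pi_{K,k}V_k.$$
We now sum over $K$. By Lemma 2, $\sum_K\|g_t\|_K^2\le4$. Over all offers of the block, including those formed in its last round, $\sum2^{k/2}/K\le2n\sum_k2^{-k/2}\le7n$. By (7), the linear terms therefore total at most
$$C\eta n-18\eta\langle G,QG\rangle-\frac{18\eta\|G\|^2}{K_*^2}-\frac1\Lambda\sum_{\text{offers}}q.\tag{10}$$

*The curvature terms.* From (7), using Cauchy–Schwarz and the arithmetic–geometric mean inequality,
$$|h(x)|\le38\eta\|G_I\|_K\|\phi(x)\|_K,\qquad q\ge\frac{2\eta\Lambda\|G_I\|_K\,2^{k/4}}{K+k+1}.$$
With (6), this gives
$$|h(x)|/q\le C(k+2)2^{-k/4}\le C2^{-k/8}\quad\text{for all }x.\tag{11}$$
In particular, the predictions are bounded.

Fix $t$. Call an offer in (9) *small* if $|h(x_t)|/q\le\sigma(x_t)$. By Lemma 1(ii), the small offers contribute at most $2\gamma_t\cdot\frac18$.

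Let $L=\min\{\log(1/\sigma(x_t)),K_*\}\ge1$, with $\log(1/0)=\infty$. By (11), every other offer has $k+1\le CL$. It contributes at most
$$\frac{h(x_t)^2}{2q}\le\frac{C\eta\|\phi(x_t)\|_K^2}{\Lambda\pi_{K,k}}\le\frac{C\eta}\Lambda\Big(K+\frac{L^2}K\Big)\|\phi(x_t)\|_K^2.$$
For each pair $(K,k)$, at most one offer covers $t$. These offers thus contribute at most
$$\frac{C\eta L}\Lambda\sum_{K\in\mathcal K}\Big(K+\frac{L^2}K\Big)\|\phi(x_t)\|_K^2.$$
By the first bound in (6), the indices $K\ge L$ give at most $C\eta L\sum_{K\in\mathcal K,\,K\ge L}1/K\le C\eta$. If $K<L$, then $K<K_*$ and $\sigma(x_t)\le2^{-L}$, so the second bound in (6) gives $\|\phi(x_t)\|_K^2\le2^{-L}$. These indices give at most $C\eta L^32^{-L}\le C\eta$. Hence the curvature terms in round $t$ total at most $\gamma_t/4+C\eta$.

*Summation.* Combining this with (5), (9) and (10),
$$\sum_{t=1}^n\mathbf E\ell_t(f_t)\le\frac{\Phi(0)-\Phi_+(0)}\eta+C\eta n-\Bigg[\frac{18\eta\|G\|^2}{K_*^2}+\frac1\Lambda\sum_{\text{offers}}q\Bigg].$$
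The bracket is nonnegative, and it is at least $1/(8\Lambda)$ for a complete block. The first term telescopes over blocks. Initially $\Phi(0)\le\frac12\mathbf E\|z\|^2\le2$, and at the end $\Phi_+(0)\ge-\frac12-\eta\sum_{t\le T}\ell_t(f)$. This proves (8). □

### 3.4. Meeting a fixed budget

The number of blocks depends on the data. However, (8) shows that a run with many blocks has negative regret, and the learner can spend this surplus on slowing down.

**Proof of Theorem 1(i).** Set
$$C_2=9C_1+\frac2{\eta_{\max}},\qquad \eta_0=\max\Big\{\frac{56C_2\Lambda}S,\frac1{\sqrt T}\Big\},\qquad \eta_j=2^j\eta_0,\qquad m_j=4^j\lceil T\eta_0^2\rceil.$$
It suffices to obtain regret $CT\eta_0$. If $\eta_0>\eta_{\max}$, the zero function does so, since its regret is at most 1 per round.

Otherwise, run phases $j=0,1,\dots$ for as long as $\eta_j\le\eta_{\max}$. Phase $j$ groups rounds into cells of length $m_j$, padding the final cell with zero losses. It runs a fresh copy of OLRE with stepsize $\eta_j$, holds that copy's hypothesis throughout each cell, and feeds it one uniformly sampled loss per cell. The phase finishes when $J_j=\lceil8C_2\Lambda/\eta_j\rceil$ blocks are complete. If all phases finish, the learner plays zero from then on.

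The number of updates is at most $\sum_j(3J_j+1)\le56C_2\Lambda/\eta_0\le S$. At most $\lceil T/m_0\rceil\le2\eta_0^{-2}$ examples are inspected.

Given the past, the regret in a cell equals $m_j$ times the expected regret on its sampled loss. We may therefore bound the weighted regret on the samples. Condition on all samples. They determine the cells, blocks and phases, and they are independent of the variables $\xi$.

Put $\rho_j=m_j/\eta_j=2^j\rho_0$. Phase $j$ has at most $2\eta_j^{-2}$ cells. By (8), it contributes at most $3C_1\rho_j$. If it finishes, it contributes at most
$$(3C_1-C_2)\rho_j=-3C_1\rho_{j+1}-2\rho_j/\eta_{\max}.$$
A finished phase thus pays for its successor. If there is no successor, then $\rho_j\ge T\eta_j>T\eta_{\max}/2$, and the phase pays for playing zero in all remaining rounds. The total is at most $3C_1\rho_0\le6C_1T\eta_0$. □

## 4. A matching lower bound

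The adversary uses a sequence with a weak trend at each of many time scales. The competitor profits from all the scales together, whereas one update earns the learner only a bounded amount.

### 4.1. A sequence with trends at all scales

Define random vectors $Y^{(k)}\in\mathbb R^{2^k}$ recursively. The vector $Y^{(0)}$ is a fair $\pm1$ coin. Given independent copies $Y',Y''$ of $Y^{(k)}$, let
$$Y^{(k+1)}=\big(Y',\ Y''+2^{-k/2}\epsilon\mathbf 1\big),\tag{12}$$
where $\epsilon$ is the sign of the sum of $Y'$. If that sum is zero, $\epsilon$ is the first entry of $Y'$, which is $\pm1$. Flipping all coins negates $Y^{(k)}$, and all entries are smaller than 5 in absolute value.

A *stage* consists of $N$ independent copies of $Y^{(M)}$ placed end to end, with every entry repeated $m$ times. Call its values $y_t$. Let $\mathcal G_t$ be generated by the learner's random seed and all coins whose entries have begun by round $t$, including those of earlier, independent stages. Then $y_t$ is $\mathcal G_t$-measurable.

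**Lemma 3.** (i) *Over a stage, $\mathbf E|\sum_ty_t|\ge m\sqrt{N2^M}\,(M+1)/6$.*

(ii) *Let $s\le s'$ be stopping times such that $(s,s']$ lies in the stage, and let $\delta=\mathbf E[s'-s\mid\mathcal G_s]$. Then*
$$\Big|\mathbf E\Big[\sum_{s<t\le s'}y_t\ \Big|\ \mathcal G_s\Big]\Big|\le C\min\big\{\sqrt{m\delta},\ m2^{M/2}\big\}.$$

**Proof.** (i) Call a symmetric variable $Z$ *regular* if $\mathbf EZ^4\le3(\mathbf EZ^2)^2$. Expanding the fourth power shows that sums of independent regular variables are regular. For regular $Z$, write $\mu_j=\mathbf E|Z|^j$. Hölder's inequality gives
$$\mu_1\ge\sqrt{\mu_2/3},\qquad \mu_3\le\sqrt{\mu_2\mu_4}\le3\mu_1\mu_2.\tag{13}$$
Consequently,
$$\mathbf E(|Z|+1)^4=\mu_4+4\mu_3+6\mu_2+4\mu_1+1\le3(\mu_2+2\mu_1+1)^2.$$

Let $Z_k$ be $2^{-k/2}$ times the sum of $Y^{(k)}$. By (12), $Z_{k+1}=(Z'+\epsilon+Z'')/\sqrt2$, where $Z',Z''$ are independent copies of $Z_k$. The variable $Z'+\epsilon$ is symmetric, and $|Z'+\epsilon|=|Z'|+1$. By induction, every $Z_k$ is regular. In terms of the moments of $Z_k$,
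$$\mathbf EZ_{k+1}^2=\mu_2+\mu_1+\tfrac12\ge\big(\sqrt{\mu_2}+1/\sqrt{12}\big)^2.$$
Thus $\mathbf EZ_M^2\ge(M+1)^2/12$. Applying (13) to a sum of $N$ copies of $Z_M$ proves (i).

(ii) Write $y_t$ as a sum of layers $k=-1,0,\dots,M-1$. Layer $-1$ consists of the coins, and is divided into pieces of $m$ rounds. Layer $k\ge0$ consists of the terms $2^{-k/2}\epsilon$ in (12), and is divided into pieces of $m2^{k+1}$ rounds. In layer $k$, each value has magnitude at most $2^{-k/2}$, and the magnitudes in a piece sum to at most $2m2^{k/2}$.

The total of a piece that starts in round $t_0$ is symmetric and independent of $\mathcal G_{t_0-1}$. The event $\{s<t_0\le s'\}$ belongs to $\mathcal G_{t_0-1}$. Hence the sum of the totals of all pieces starting in $(s,s']$ has mean zero given $\mathcal G_s$. It differs from the layer's sum over $(s,s']$ by parts of at most two pieces. Layer $k$ therefore contributes at most
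$$\min\{2^{-k/2}\delta,\ 4m2^{k/2}\}.$$
Summing the geometric series on either side of the crossing point gives $C\sqrt{m\delta}$. Summing only the second term gives $Cm2^{M/2}$. □

### 4.2. Embedding the sequence in a given kernel

**Proof of Theorem 1(ii).** We generate the losses at random, independently of the learner. A bound on the average regret then holds for some fixed sequence.

First take $x$ with $\|\phi(x)\|\ge\frac12$, and let $\psi_t(s)=\pm s+\frac12(|s|-1)_+^2$ with independent fair signs. The learner's expected loss is nonnegative. By (13), the best competitor has expected loss at most $-\frac12\sqrt{T/3}$. This gives the bound $c\sqrt T$. It remains to obtain $cT\Lambda/S$.

*The points.* Let $d$ attain the maximum in (2). Put $p=d+1\le2S$ and $w=w_d>0$, so that $\sqrt\Lambda=w\log(p+1)$. By the definition of $w_d$, we can choose $x^1,\dots,x^p$ successively so that the component of $\phi(x^i)$ orthogonal to the earlier features has length $l_i\ge w/2$. Let $v_i$ be the unit vector along that component.

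Set $r=w/(2\sqrt p)$. For any signs $\epsilon_1,\dots,\epsilon_p$, the function $f=\sum_i\epsilon_i(r/l_i)v_i$ lies in $\mathcal F$. Moreover,
$$f(x^i)=c_i+\epsilon_ir,\qquad c_i=\sum_{j<i}\epsilon_j(r/l_j)\langle v_j,\phi(x^i)\rangle\in[-1,1].$$

*The losses.* Let $M=\lfloor\frac12\log p\rfloor$ and $\tau=1/(10\sqrt\Lambda)$. Run $p$ independent stages, with $N$ and $m$ chosen below. In stage $i$, present $x^i$ with the loss
$$\psi_t(s)=\tfrac18\big(|s-c_i|-r\big)_+^2-\tau y_t(s-c_i).$$
This satisfies (1). After the stage, let $\epsilon_i$ be the sign of its sum $\sum_ty_t$, with ties broken as $+1$. Thus $c_i$ is determined before stage $i$ begins. The stages occupy $mn$ rounds, where $n=pN2^M$. Any remaining rounds have zero loss.

*The competitor.* The quadratic term vanishes at $f(x^i)$. Since $3(M+1)\ge\log(p+1)$, Lemma 3(i) gives
$$\mathbf E\sum_t\ell_t(f)\le-\frac{\tau rp\,m\sqrt{N2^M}\,(M+1)}6\le-\frac{m\sqrt n}{360}.\tag{14}$$

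*The learner.* Cut each stage at the learner's updates. Since $f_{t+1}$ is $\mathcal G_t$-measurable, the cuts are stopping times. The expected number of nonempty segments is at most $S+p\le3S$.

On a nonempty segment $(s,s']$ of stage $i$, the prediction is constant and $\mathcal G_s$-measurable. Put $a=(|f_{s+1}(x^i)-c_i|-r)_+$, so that the prediction is within $a+r$ of $c_i$. Apply the first bound of Lemma 3(ii) to the part $a$ and the second to the part $r$. The conditional expected loss on the segment is at least
$$\tfrac18a^2\delta-C\tau a\sqrt{m\delta}-C\tau rm2^{M/2}\ \ge\ -C\tau m\big(\tau+r2^{M/2}\big).$$
Here $r2^{M/2}\le p^{-1/4}\le C/\log(p+1)\le C\tau$. Summing over segments, there is an absolute constant $C_3$ with
$$\mathbf E\sum_t\ell_t(f_t)\ge-C_3\,mS/\Lambda.\tag{15}$$

*The parameters.* Take the least $N\ge1$ for which $\sqrt n\ge720C_3S/\Lambda$. Because
$$p2^M\le p^{3/2}\le\frac{Cp^2}{\log^4(p+1)}\le C(S/\Lambda)^2,$$
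we also have $n\le C(S/\Lambda)^2$.

If $T\ge n$, set $m=\lfloor T/n\rfloor$. By (14) and (15), the expected regret is at least
$$\frac{m\sqrt n}{720}\ge\frac T{1440\sqrt n}\ge\frac{cT\Lambda}S.$$
If $T<n$, then $T\Lambda/S\le C\sqrt T$, and the first construction suffices. □

## 5. Discussion

The sequence $\Lambda_S$ is bounded exactly when $w_d=O(1/\log d)$. Taking $S$ proportional to $\sqrt T$ in Theorem 1 gives the following criterion.

**Corollary 1.** *In the setting of Section 2, a kernel admits expected regret $O(\sqrt T)$ with $O(\sqrt T)$ updates on all admissible sequences if and only if $w_d=O(1/\log d)$.*

The table gives the minimax regret in four cases. Constants in the first and third rows depend on the kernel and its domain.

| Kernel and domain | Widths | Order of the minimax regret |
|---|---|---|
| Gaussian or Matérn, bounded subset of $\mathbb R^p$ | at least polynomial decay | $\sqrt T+T/S$ |
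| Linear, unit ball of $\mathbb R^p$ | $1$ for $d<p$, then $0$ | $\sqrt T+(T/S)\log^2(\min\{p,S\}+1)$ |
| $\phi(i)=e_i/\log^a(i+1)$ for $i\ge1$, with $0<a<1$ | $\Theta(\log^{-a}(d+2))$ | $\sqrt T+(T/S)\log^{2-2a}(S+1)$ |
| Gaussian, all of $\mathbb R$ | $1$ | $\sqrt T+(T/S)\log^2(S+1)$ |

In the first row, $\phi$ is Hölder continuous, so the features of a $d$-point net span a good subspace. In the third, the $e_i$ are orthonormal. The first $d$ of them give the upper bound on $w_d$, and any $d$-dimensional subspace is at squared distance at least $\frac12$ from one of the first $2d$. In the last row, every function in $\mathcal H$ vanishes at infinity, so the projection of $\phi(x)$ onto a finite-dimensional subspace tends to zero.

For a direct comparison with OLRU, fix $\gamma\in(0,1)$. Monotonicity of the widths gives $\Lambda_S\le\Lambda_{S'}\le\Lambda_S\log^2(S'+2)/\log^2(S+2)$ for $S'\ge S$. Theorem 1 then shows that regret $O(T^{(1+\gamma)/2})$ on admissible losses takes $\Theta(T^{(1-\gamma)/2}\Lambda_T)$ updates. OLRU uses order $T^{1-\gamma}$. Both learners need to inspect only $O(T^{1-\gamma})$ examples.

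Smoothness cannot simply be dropped. Suppose that $T\ge4S$ and that the kernel has $4S$ orthonormal features. Present each for $\lfloor T/(4S)\rfloor$ rounds, with the absolute loss and one random label $\pm(4S)^{-1/2}$. Some $f\in\mathcal F$ has zero loss. In expectation, the learner starts at least $2S$ of these stretches with error at least $(4S)^{-1/2}$, and it updates during at most $S$ of them. Its regret is $\Omega(T/\sqrt S)$, so OLRU is already optimal in that case.

## 6. Related work

The closest results concern lazy online convex optimization against an oblivious adversary. Building on Kalai and Vempala (2005), Sherman and Koren (2021, corrected version) and Agarwal et al. (2023a) obtained regret $\widetilde O(\sqrt T+pT/S)$ for smooth losses in dimension $p$. Agarwal et al. (2023a) reduced $p$ to $\sqrt p$ for losses of a linear prediction, the form used here. Agarwal et al. (2023b) extended that rate to all Lipschitz convex losses.

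Theorem 1 differs from these results in three ways. (i) It replaces the polynomial dependence on dimension by at most a squared logarithm, and covers infinite-dimensional spaces. (ii) Its lower bound exceeds the $\Omega(T/S)$ bound of Sherman and Koren by the factor $\Lambda_S$, and is tight for each kernel. (iii) On the other hand, the earlier learners stay inside the decision set, which ours need not do.

For learners confined to the ball and an adaptive adversary, the rate is $\Theta(T/\sqrt S)$ (Chen, Yu, Lawrence, & Karbasi, 2020). Li and Liao (2022) give worst-case bounds under a limit on stored examples, which is a different resource.

Several ingredients come from earlier work. The anchor is the mean of a perturbed and regularized leader, analyzed through a smoothed potential as in Abernethy, Lee, Sinha, and Tewari (2014). Predicting a dyadic interval from its left sibling goes back to Drucker (2013); see also Qiao and Valiant (2019). For bandits with switching costs, Gan (2026) uses at most one detour per block to cancel covariance terms, and our treatment of the linear terms is of the same kind. Learning from a random subset of the rounds is standard in label-efficient prediction (Cesa-Bianchi, Lugosi, & Stoltz, 2005). Other multiscale processes appear in the lower bounds of Dekel, Ding, Koren, and Peres (2014) and of Qiao and Valiant.

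## 7. Conclusion

For smooth Lipschitz convex losses of the prediction and an oblivious adversary, the minimax regret with $S$ updates is $\Theta(\sqrt T+T\Lambda_S/S)$ for every normalized kernel. The upper bound combines a rarely changed anchor with importance-weighted excursions. The lower bound embeds a sequence with trends at all scales into the given kernel.

The learner relies on near-optimal subspaces and exact expectations, and we claim no bound on its running time or support set. We do not know whether the same rate holds when every hypothesis must lie in $\mathcal F$. The lower bound concerns the whole class (1), so a particular loss may allow smaller regret. The corresponding kernel-by-kernel rate for the hinge loss is also not settled here.
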